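\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calA}{\mathcal A}
\newcommand{\faqai}{\text{\sf FAQ-AI}}
\newcommand{\cost}{\text{\sf cost}}
\newcommand{\load}{\text{\sf load}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{claim}{Claim}

\begin{document}

\title{Which Polynomial Inequalities Admit Relaxed Tree Decompositions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxed tree decompositions evaluate an aggregate over a join, filtered by additive
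inequalities, without placing all variables of an inequality in one bag. We ask which
other inequalities allow this. We measure the number of semiring operations, that is,
monotone arithmetic circuit size, and use no hardness assumption.

Let $p$ be a square-free real polynomial whose irreducible factors all change sign.
We show that relaxed tree decompositions keep their guarantee for $p\le0$ and its
negation if and only if $p\le 0$ is a Boolean combination of additive inequalities
and polynomial inequalities in at most three variables. For every other such $p$,
there is a product of unary relations on which additive inequalities cost
$\tilde O(N^4)$ and two inequalities built from $p$ cost $\tilde\Omega(N^5)$.

Our main tool is a lower bound for inequalities that involve all query variables. It
applies to every join query and every database. For one additive inequality on a
database with uniform degrees, it shows that the best relaxed tree decomposition is
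optimal up to polylogarithmic factors. As an application, we determine the quadratic
regression models to which the method extends.
\end{abstract}

\section{Introduction}

This article studies the reach of the $\faqai$ framework of Abo Khamis, Curtin,
Moseley, Ngo, Nguyen, Olteanu, and Schleich~\cite{faqai}. An $\faqai$ query
aggregates over the tuples of a join that satisfy inequalities
$\sum_v\theta_v(x_v)\le0$, called {\em ligaments}. A {\em relaxed} tree decomposition
may spread a ligament over two adjacent bags, and the two bags are then combined in
near-linear time. This can reduce the work from the size of the join to its square
root.

Additivity is used to move the contributions of the two bags to opposite sides of the
inequality. That is one way to combine two bags, and there could be others. We ask
whether additivity is {\em necessary} for the speedup. For polynomial inequalities we
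answer this question in the semiring model.

\subsection{Motivating examples}

\begin{example}\label{ex:four}
Let $R_1,R_2,R_3,R_4$ be weighted sets of reals of sizes $N,N^3,N^2,N^2$. We want the
sum of $\prod_iR_i(x_i)$ over all tuples for which $p(x_1,\dots,x_4)$ lies in a given
interval. For any fixed polynomial $p$, sorting $R_2$ and enumerating the other three
relations takes $\tilde O(N^5)$ operations. For $p=x_1+x_2+x_3+x_4$, the relaxed
decomposition with bags $\{1,2\}$ and $\{3,4\}$ takes $\tilde O(N^4)$. The same bound
holds for $p=x_1x_2x_3x_4$, by splitting on signs and taking logarithms. For
$p=x_1x_3+x_2+x_4$, we show that $\tilde\Omega(N^5)$ operations are needed in the
worst case.\qed
\end{example}

Our method also gives new information about additive inequalities themselves.

\begin{example}\label{ex:path}
On relations of size $N$, the query
\[
\sum_{a,b,c,d}R(a,b)\,S(b,c)\,T(c,d)\,\mathbf 1_{a+b+c+d\le0}
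\]
is evaluated in~\cite{faqai} in time $\tilde O(N^{1.5})$. Example~\ref{ex:tight} shows
that $\Omega(N^{1.5})$ semiring operations are necessary.\qed
\end{example}

\subsection{The problem}

Let $\calV=[n]$, and let $\calE$ be a multiset of non-empty subsets of $\calV$ that
cover $\calV$. A database has a finite relation for each $K\in\calE$. We denote the
join of these relations by $J$ and assume $J\neq\emptyset$. Each tuple $t$ in the
relation of $K$ carries a weight $R_K(t)$.

\begin{definition}[$p$-ligament]
For a real function $p$ of $n$ variables, a {\em $p$-ligament} is a condition
\[
p\big(\theta_1(x_1),\dots,\theta_n(x_n)\big)\le0
\]
or its negation. The $\theta_v$ are arbitrary real functions on the attribute domains.
They are part of the input and may differ between ligaments.
\end{definition}

For $p=x_1+\dots+x_n$ we obtain additive ligaments on all of $\calV$. These give the
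{\em ligament extensions} that govern the machine learning bounds of~\cite{faqai}.

\begin{definition}[Cost]
Let $S\subseteq J$ be the set of tuples satisfying the ligaments. The {\em cost} of
the query, $\cost(S)$, is the least number of nodes of a circuit that computes the
polynomial
\[
\sum_{x\in S}\ \prod_{K\in\calE}R_K(x_K)
\]
from the indeterminates $R_K(t)$ and non-negative constants, with binary $+$ and
$\times$ gates.
\end{definition}

The circuit may depend arbitrarily on the tuples and on the $\theta_v$. Lower bounds
on the cost thus apply to every algorithm that handles the weights only by adding and
multiplying them. They do not apply to algorithms that subtract or inspect weights.
Our upper bounds hold in every commutative semiring. Throughout, the query, $p$, and
the number of ligaments are fixed, and a tilde hides factors polylogarithmic in $|J|$.

\subsection{Our contributions}

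\paragraph*{A characterization of additive inequalities}
Let $p$ be square-free, and suppose that each of its irreducible factors changes sign.
Theorem~\ref{thm:main} shows that relaxed tree decompositions keep their guarantee for
$p$-ligaments if and only if $p\le0$ is a Boolean combination of additive inequalities
and polynomial inequalities in at most three variables. This rewriting is exact on all
of $\R^n$, including ties and singular points, and a divisibility test decides whether
it exists. If it does not, then two $p$-ligaments on unary relations, sized as in
Example~\ref{ex:four}, already violate the guarantee by a polynomial factor.

\paragraph*{A lower bound for every join and every database}
Section~\ref{sec:lower} bounds the worst-case cost from below by an explicit function
of the degrees in $J$. The bound needs one ligament in the additive case, and two for
a smooth function having a zero where no first partial derivative vanishes. It allows
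the circuit to use different join orders for different tuples.

\paragraph*{Matching upper bounds}
Section~\ref{sec:upper} identifies a class of {\em flat} decompositions that work for a
given polynomial. Suppose that the database has uniform degrees, and that $p$ is
irreducible, changes sign, and involves every variable. Then the best flat
decomposition is optimal for two or more $p$-ligaments, up to polylogarithmic factors,
whenever its bags have size at most $|J|^{2/3}$. For additive ligaments this holds
without the size restriction, and already for one ligament.

\subsection{Related work}

The lower bound in~\cite[Proposition 3.8]{faqai} concerns products of unary relations
and assumes the hardness of $k$-sum. Other conditional bounds are known for
exact-weight subgraphs~\cite{AL}, where separators play a similar role, and for
near-linear-time quantiles over joins~\cite{quantiles}. Fan, Koutris, and
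Zhao~\cite{FKZ} prove circuit bounds for sum-product queries without inequalities.
Several later algorithms improve on~\cite{faqai} in other settings: comparisons
between pairs of relations~\cite{WY}, intersection joins~\cite{intersection}, and
approximate answers~\cite{approx}. We know of no earlier characterization of the
inequalities to which relaxed decompositions apply.

For two relations our problem is off-line range searching. Chazelle~\cite{chazelle}
proved semigroup lower bounds using thin slabs, and our hard instances also use thin
slabs. Erickson~\cite{erickson} proved related bounds for Hopcroft's problem. Graphs
defined by comparisons are studied in~\cite{BCSTT,CY}. Basit et al.~\cite{BCSTT} show
that a superlinear Zarankiewicz function for a $K_{k,k}$-free semialgebraic relation
lets one define multiplication on an interval. That result concerns the structure
generated by a relation, and does not determine the cost of a given inequality.

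We borrow several ideas. Lemma~\ref{lmm:isolated} is a local version of the arguments
of Schnorr~\cite{schnorr} and of Gashkov and Sergeev~\cite{GS}. Passing to leading
terms in a monotone circuit is also standard; see~\cite{JS}. Our flatness test is a
form of the rotational curvature of Phong and Stein~\cite{PS}. That separability in
enough directions forces {\em local} additivity is classical in
economics~\cite{leontief,debreu}, and the same local form is the exceptional case in
Elekes--Szab\'o theorems~\cite{ES,RSZ}. Claim~\ref{clm:local} is of this kind. The rest
of Section~\ref{sec:normal} turns it into a finite, global, and exact rewriting.

\section{Preliminaries}

We use standard facts on semialgebraic sets, including quantifier elimination and
cylindrical decomposition~\cite{BCR}. We also use the {\em sign-changing
criterion}~\cite[Theorem 4.5.1]{BCR}: if an irreducible real polynomial $q$ takes both
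signs, then $q$ divides every polynomial that vanishes on its real zeros. The complex
zero set of $q$ is denoted by $Z(q)$.

\subsection{Independent pairs and degrees}

A pair $(U,L)$ of disjoint non-empty subsets of $\calV$ is {\em independent} if no
$K\in\calE$ meets both. Such a pair gives a relaxed tree decomposition with bags
$\calV\setminus L$ and $\calV\setminus U$. Conversely, a relaxed decomposition for a
ligament on $\calV$ has two adjacent bags that cover $\calV$. By the running
intersection property, either one of them is $\calV$, or their private variables form
an independent pair.

For $x\in J$, let $d_U(x)$ be the number of tuples of $J$ that agree with $x$ outside
$U$. If $(U,L)$ is independent, the tuples of $J$ that agree with $x$ outside $U\cup L$
form a Cartesian product of size $d_U(x)d_L(x)$. The two bags have total size
\begin{equation}\label{eq:bags}
b(U,L):=|\pi_{\calV\setminus U}J|+|\pi_{\calV\setminus L}J|
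=\sum_{x\in J}\Big(\frac1{d_U(x)}+\frac1{d_L(x)}\Big).
\end{equation}
The database has {\em uniform degrees} if every $d_U$ is constant on $J$. This holds,
for example, if every relation is the full product of its attribute domains. It also
holds if the domains are finite groups and the relations are subgroups.

\subsection{Flat pairs}

Subscripts on $f,p,q$ denote partial derivatives. For distinct $i,j,k,l$, put
\[
\Delta_{ij,kl}(f):=f_jf_lf_{ik}-f_jf_kf_{il}-f_if_lf_{jk}+f_if_kf_{jl}.
\]
This is the Hessian of $f$ applied to the vectors $f_je_i-f_ie_j$ and $f_le_k-f_ke_l$,
both of which are orthogonal to $\nabla f$. It vanishes if $f$ omits one of the four
variables. Direct computation gives
\begin{align}
\Delta_{ij,kl}(uf)&=u^3\,\Delta_{ij,kl}(f)&&\text{where }f=0,\label{eq:unit}\\
(f_l\partial_k-f_k\partial_l)(f_j/f_i)&=-\Delta_{ij,kl}(f)/f_i^2
&&\text{where }f_i\ne0.\label{eq:ratio}
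\end{align}

\begin{definition}[Flatness]
Let $U,L\subseteq\calV$ be disjoint. A non-zero complex polynomial $p$ is
{\em $(U,L)$-flat} if each of its irreducible factors $q$ over $\C$ divides
$\Delta_{ij,kl}(q)$ for all distinct $i,j\in U$ and $k,l\in L$. We then call $(U,L)$ a
{\em flat pair} for $p$. If every pair is flat, $p$ is {\em fully flat}.
\end{definition}

By~\eqref{eq:unit}, a square-free $p$ is $(U,L)$-flat if and only if it divides the
corresponding polynomials $\Delta_{ij,kl}(p)$. A pair with $|U|=1$ is always flat, and
a non-zero polynomial in at most three variables is fully flat.

\subsection{Comparisons}

A {\em comparison} on $A\times B$ is a condition $\alpha(a)<\beta(b)$, for real
functions $\alpha,\beta$. Conditions on $a$ alone, conditions on $b$ alone, and
equalities $\alpha(a)=\beta(b)$ are Boolean combinations of comparisons. The following
standard fact is the circuit form of~\cite[Lemma 3.1]{faqai}; see also~\cite{CY}.

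\begin{lemma}\label{lmm:range}
Let $M=|A|+|B|$, and let $E\subseteq A\times B$ be a Boolean combination of a constant
number $\kappa$ of comparisons. Then $E$ is a disjoint union of products
$A_s\times B_s$ with $\sum_s(|A_s|+|B_s|)=O(M\log^\kappa M)$.
\end{lemma}
\begin{proof}
On finite sets the negation of a comparison is a comparison, so it suffices to treat a
conjunction. Replace the values in each comparison by their ranks, written in binary.
For each comparison, fix the first position at which the two ranks differ. For each of
these $O(\log^\kappa M)$ choices, the qualifying pairs form products on disjoint sets,
one product per tuple of common prefixes.
\end{proof}

\section{Lower bounds for arbitrary joins}\label{sec:lower}

By~\eqref{eq:bags}, a decomposition saves a factor of about $\min(d_U(x),d_L(x))$ at
the tuple $x$. Our lower bound grants this saving to flat pairs, and a smaller one to
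all other pairs.

\begin{definition}[Load]
Let $\calF$ be a collection of independent pairs. The {\em gain} $g(x)$ of $x\in J$ is
the maximum of $1$ and the following numbers, over all independent pairs $(U,L)$:
\[
\begin{cases}
\min\{d_U(x),\,d_L(x)\}&\text{if }(U,L)\in\calF,\\[2pt]
\min\{d_U(x),\,d_L(x),\,(d_U(x)d_L(x))^{1/3}\}&\text{otherwise.}
\end{cases}
\]
Put $\load_\calF(J):=\sum_{x\in J}1/g(x)$. We omit $\calF$ when it contains all
independent pairs.
\end{definition}

Let $\lambda:=\log_2(2|J|)$. Since $1\le g(x)\le|J|$, there is a power of two $G$ such
that
\begin{equation}\label{eq:class}
J_G:=\{x\in J: G\le g(x)<2G\}\quad\text{satisfies}\quad
|J_G|/G\ \ge\ \load_\calF(J)/\lambda.
\end{equation}
With uniform degrees, the division by $\lambda$ is not needed.

\subsection{Isolated tuples}

\begin{definition}
A {\em square at $x$} of type $(U,L)$, for an independent pair $(U,L)$, consists of
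four tuples $x,x',x'',x'''$. Here $x'$ differs from $x$ exactly on $U$, the tuple $x''$
differs from $x$ exactly on $L$, and $x'''$ is obtained by making both changes. A tuple
$x\in S$ is {\em isolated in $S$} if $S$ contains no square at $x$.
\end{definition}

\begin{lemma}\label{lmm:isolated}
A set $S\subseteq J$ has at most $2\,\cost(S)$ isolated tuples.
\end{lemma}
\begin{proof}
We may assume that $|S|\ge2$ and that no node of the circuit computes zero. Let
$M(\gamma)$ be the set of monomials of node $\gamma$. Let $C(\gamma)$ be the set of
monomials $c$ for which all of $c\cdot M(\gamma)$ occurs in the output. There is no
cancellation, so $M(\gamma)$ is a union at a sum gate and a product set at a product
gate.

Fix an isolated $x$. We descend from the output, maintaining a node $\gamma$ with
$|M(\gamma)|\ge2$ and a factorization $cm$ of the monomial of $x$, with
$c\in C(\gamma)$ and $m\in M(\gamma)$. At a product gate, write $m=m_1m_2$ with
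$m_s\in M(\gamma_s)$ for the children $\gamma_1,\gamma_2$. One child, say $\gamma_1$,
has at least two monomials, and we continue there with $(cm_2)m_1$. At a sum gate,
choose a child $\gamma_1$ containing $m$, and continue there if $|M(\gamma_1)|\ge2$.
Inputs have a single monomial, so we stop at a sum gate $\gamma$ with a child
satisfying $M(\gamma_1)=\{m\}$.

We claim that $C(\gamma)=\{c\}$. Otherwise take $c'\in C(\gamma)\setminus\{c\}$ and
$m'\in M(\gamma)\setminus\{m\}$. Then $cm',c'm,c'm'$ are the monomials of tuples
$x',x'',x'''\in S$. An output monomial has one indeterminate from each relation. Hence
$m,m'$ use the same relations $\calE_1$, and $c,c'$ use the remaining ones $\calE_2$.
The set $U$ on which $x'$ differs from $x$ avoids every edge of $\calE_2$. The set $L$
on which $x''$ differs from $x$ avoids every edge of $\calE_1$. So $(U,L)$ is
independent and the four tuples form a square at $x$, a contradiction.

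The wire $(\gamma_1,\gamma)$ therefore determines $x$, and a gate has two incoming
wires.
\end{proof}

\subsection{One additive ligament}

\begin{theorem}\label{thm:additive}
For every join query and every database, there is one additive ligament for which the
cost is $\Omega(\load(J)/\lambda)$. With uniform degrees the cost is
$\Omega(\load(J))$.
\end{theorem}
\begin{proof}
Take $G$ from~\eqref{eq:class} and put $H=2\cdot3^nG$. Choose all values $\theta_v(a)$
independently and uniformly from $\{-H,\dots,H\}$. Let
$S_0=\{x\in J:\sum_v\theta_v(x_v)=0\}$. The sum is symmetric and unimodal, so each
tuple lies in $S_0$ with probability at least $1/(2nH+1)$.

Fix $x\in J_G$ and condition on values $\theta_v(x_v)$ that sum to zero. Any other tuple
lies in $S_0$ with probability at most $1/(2H+1)$. There are at most $3^n$ independent
pairs, and each has a side of degree less than $2G$ at $x$. Thus $S_0$ contains a square
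at $x$ with probability at most $3^n\cdot2G/(2H+1)\le1/2$. Some choice of $\theta$
therefore leaves $\Omega(|J_G|/G)$ isolated tuples in $S_0$, and
$\cost(S_0)=\Omega(|J_G|/G)$ by Lemma~\ref{lmm:isolated}.

Now let $S=\{x\in J:\sum_v\theta_v(x_v)\le0\}$. Assign each variable $v$ to one edge
containing it, and give $R_K(t)$ the degree $\sum\theta_v(t_v)$, summed over the
variables assigned to $K$. In a circuit for $S$, drop the input of lower degree at every
sum gate whose inputs have different degrees. Each node now computes the top-degree
part of its former polynomial. The output becomes the polynomial of $S_0$, so
$\cost(S)\ge\cost(S_0)$.
\end{proof}

\subsection{Smooth ligaments}

In this subsection $f$ is a smooth real function near $z\in\R^n$, with $f(z)=0$ and
$f_v(z)\ne0$ for all $v$. A pair $(U,L)$ is {\em curved at $z$} if
$\Delta_{ij,kl}(f)(z)\neq0$ for some $i,j\in U$ and $k,l\in L$.

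If an additive function is small at three corners of a square, it is small at the
fourth. For a curved pair, the fourth corner is almost an independent event.

\begin{lemma}\label{lmm:square}
Let $B$ be a sufficiently small cube centered at $z$, and let $\delta>0$ be
sufficiently small. Fix disjoint non-empty $U,L$ and a point $(a,b,w)\in B$, where
$a\in\R^U$, $b\in\R^L$, and $w$ holds the other coordinates. Draw $a'$ and $b'$
independently and uniformly from the corresponding projections of $B$. Then, uniformly
in $(a,b,w)$:
\begin{itemize}
\item[(i)] $\Pr[\,|f(a',b,w)|\le\delta\,]=O(\delta)$.
\item[(ii)] If $(U,L)$ is curved at $z$, then $|f(a',b,w)|$, $|f(a,b',w)|$, and
$|f(a',b',w)|$ are all at most $\delta$ with probability $O(\delta^3\log(1/\delta))$.
\end{itemize}
\end{lemma}
\begin{proof}
The first partial derivatives are bounded away from zero on $B$, which gives (i).

For (ii), let $i,j,k,l$ witness that the pair is curved. Replace the coordinate $a'_i$
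by $s=f(a',b,w)$ and the coordinate $b'_k$ by $t=f(a,b',w)$. This change of variables is
injective, and its Jacobian is bounded away from zero. By the implicit function
theorem, $F=f(a',b',w)$ is a smooth function of $(a'_j,b'_l)$ and of a parameter vector
$\pi$. The vector $\pi$ consists of $s,t,a,b,w$ and the remaining coordinates of
$a',b'$.

Let $\pi_0$ have $s=t=0$ and all other entries as in $z$. For $\pi=\pi_0$, the function
$F$ vanishes on the two lines $a'_j=z_j$ and $b'_l=z_l$. At their intersection, its
gradient and its two pure second derivatives are therefore zero. There, $a'$ and $b'$
move with velocities $e_j-(f_j/f_i)e_i$ and $e_l-(f_l/f_k)e_k$. The mixed derivative of
$F$ is thus $\Delta_{ij,kl}(f)/(f_if_k)$, evaluated at $z$, which is non-zero.

So $F$ has a non-degenerate saddle. By the Morse lemma with
parameters~\cite[Appendix C.6]{hormander}, we have $F=c(\pi)+\xi\zeta$ in local
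coordinates $(\xi,\zeta)$ that depend smoothly on $(a'_j,b'_l,\pi)$ near
$(z_j,z_l,\pi_0)$. For small $B$, all relevant values lie in a compact part of this
neighborhood. In a bounded region, the set $|c+\xi\zeta|\le\delta$ has area
$O(\delta\log(1/\delta))$ for every $c$, since its slice at $\xi$ has length
$O(\min(1,\delta/|\xi|))$. Integrating over $|s|,|t|\le\delta$ and the remaining
coordinates gives (ii).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $f$ be smooth near $z$, with $f(z)=0$ and all $f_v(z)\neq0$. Consider any join query
on $\calV$ and any database, and let $\calF$ consist of the independent pairs that are
not curved at $z$. Then there are two $f$-ligaments for which the cost is
$\Omega(\load_\calF(J)/\lambda^2)$.
\end{theorem}
\begin{proof}
Take $G$ from~\eqref{eq:class} and $B$ from Lemma~\ref{lmm:square}. Put
$\delta=c_0/(G\lambda)$ for a small constant $c_0>0$. Choose all values $\theta_v(a)$
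independently and uniformly from the $v$-th side of $B$, and write
$\theta(x)=(\theta_v(x_v))_{v\in\calV}$. Pick any coordinate $h$, and let $e=\pm e_h$ be
the direction in which $f$ increases. The two ligaments are
\begin{equation}\label{eq:slab}
f(\theta(x))\le0\qquad\text{and}\qquad f(\theta(x)+\delta e)>0 .
\end{equation}
Let $S$ be the set of tuples of $J$ satisfying both. Near $z$, the zero set of $f$ is a
graph over the coordinates other than $h$. Hence each tuple lies in $S$ with probability
$\Omega(\delta)$. Moreover, $|f(\theta(x))|=O(\delta)$ for $x\in S$.

Fix $x\in J_G$ and condition on a value $\theta(x)$ satisfying~\eqref{eq:slab}. In a
square at $x$ of type $(U,L)$, the values $\theta_v(x'_v)$ for $v\in U$ and
$\theta_v(x''_v)$ for $v\in L$ are still independent and uniform. We bound the
probability that $S$ contains a square of this type.
\begin{itemize}
\item Suppose that $\min(d_U(x),d_L(x))<2G$. A union bound over the smaller side and
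Lemma~\ref{lmm:square}(i) give $O(G\delta)=O(c_0)$.
\item Otherwise, $g(x)<2G$ forces $(U,L)$ to be curved and $d_U(x)d_L(x)<8G^3$. A union
bound over both sides and Lemma~\ref{lmm:square}(ii) give
\[
O\big(G^3\delta^3\log(1/\delta)\big)
=O\big(c_0^3\,\lambda^{-3}\log(G\lambda/c_0)\big)=O(c_0).
\]
\end{itemize}
There are at most $3^n$ types, so for small $c_0$ the tuple $x$ is isolated with
conditional probability at least $1/2$. The expected number of isolated tuples is
$\Omega(\delta|J_G|)$. Now apply~\eqref{eq:class} and Lemma~\ref{lmm:isolated}.
\end{proof}

\begin{rmk}
The cube root in the gain cannot be replaced by a smaller power. Take
$f=x_1x_3+x_2+x_4$ and relations on $\{1,2\}$ and $\{3,4\}$, each with $N$ tuples and no
repeated values. The load is $N^{4/3}$. Multi-level halfplane range
searching~\cite{matousek} uses $O(N^{4/3+\epsilon})$ operations for every
$\epsilon>0$.\qed
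\end{rmk}

\section{Relaxed tree decompositions over flat pairs}\label{sec:upper}

We now show that a flat pair achieves the saving granted to it by the lower bound. We
make no general-position assumption on the data.

\subsection{A one-parameter family of factors}

Write $x$ for the variables in $U$ and $y$ for those in $L$. For a non-zero
$p\in\C[x,y]$ of degree at most $d$, let $\Lambda(p)$ be the set of irreducible factors
of the non-zero polynomials $p(\cdot,y)$, where $y$ ranges over $\C^L$. We regard it as
a constructible subset of the projective space $\mathbb P$ of polynomials in $x$ of
degree at most $d$. A point of $\mathbb P$ has finitely many divisors, so passing from a
constructible set to the set of all divisors of its members does not increase dimension.

\begin{lemma}\label{lmm:thin}
A non-zero $p\in\C[x,y]$ is $(U,L)$-flat if and only if $\dim\Lambda(p)\le1$.
\end{lemma}
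\begin{proof}
Suppose that $p$ is flat. It suffices to treat each irreducible factor $q$, and the
claim is immediate if $q$ involves only $x$ or only $y$. Otherwise choose
$z=(x^0,y^0)\in Z(q)$ and $i\in U$, $k\in L$ with $q_i(z)q_k(z)\ne0$. Let $\ell$ be the
line through $y^0$ in direction $e_k$. Let $\Gamma\subseteq\mathbb P$ be the Zariski
closure of the set of divisors of the non-zero polynomials $q(\cdot,\tilde y)$ with
$\tilde y\in\ell$. Then $\dim\Gamma\le1$.

Near $z$, the fields $q_l\partial_k-q_k\partial_l$ with $l\in L$ span the tangent spaces
of the fibers of $Z(q)\to\C^U$. By~\eqref{eq:ratio}, for $j\in U$ the ratio $q_j/q_i$ on
$Z(q)$ is locally a function $\rho_j(x)$ of $x$ alone. Given $(x,y)\in Z(q)$ near $z$,
there is $\tilde y\in\ell$ near $y^0$ with $(x,\tilde y)\in Z(q)$. The hypersurfaces
$q(\cdot,y)=0$ and $q(\cdot,\tilde y)=0$ both pass through $x$, and both solve the
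system $\partial x_i/\partial x_j=-\rho_j(x)$ for $j\neq i$. Hence they coincide near
$x$, and
\begin{equation}\label{eq:closed}
\text{some $A\in\Gamma$ vanishes at $x$ and divides $q(\cdot,y)$.}
\end{equation}
Divisibility of $F$ by $A$ is a Zariski-closed condition: it says that the linear map
$(A',c)\mapsto AA'-cF$, with $\deg A'\le d$ and $c\in\C$, has a non-trivial kernel. As
$\Gamma$ is projective, \eqref{eq:closed} is a Zariski-closed condition on $(x,y)$. It
therefore holds on all of $Z(q)$. Given an irreducible factor of a non-zero
$q(\cdot,y)$, apply~\eqref{eq:closed} at a point where no other irreducible factor
vanishes. We find that the factor divides a member of $\Gamma$. Thus
$\dim\Lambda(q)\le1$.

Conversely, suppose that an irreducible factor $q$ does not divide $\Delta_{ij,kl}(q)$.
Then $q$ involves all four variables. At a generic point $(x^0,y^0)$ of $Z(q)$ we have
$q_iq_k\Delta_{ij,kl}(q)\ne0$ and $p(\cdot,y^0)\neq0$. By~\eqref{eq:ratio}, the map
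$(x,y)\mapsto(x,q_j/q_i)$ from $Z(q)$ to $\C^{|U|+1}$ is a submersion there. Its nearby
values all have the form $(x,\partial_jA(x)/\partial_iA(x))$ with $A\in\Lambda(p)$ and
$A(x)=0$. Such points form a constructible set of dimension at most
$\dim\Lambda(p)+|U|-1$. Hence $\dim\Lambda(p)\ge2$.
\end{proof}

The next lemma handles the variables $w$ shared by the two bags.

\begin{lemma}\label{lmm:special}
If $p\in\C[x,y,w]$ is $(U,L)$-flat, then for every value $w^0$ the polynomial
$p(x,y,w^0)$ is zero or $(U,L)$-flat.
\end{lemma}
\begin{proof}
We may assume that $p$ is irreducible and involves $x$ or $y$. Write
$p^w=p(\cdot,\cdot,w)$. Outside a proper algebraic set of values $w$, the polynomial
$p^w$ is non-zero and square-free. It inherits the divisibilities from $p$, so it is
flat.

Choose a line through $w^0$ that is not contained in this exceptional set. Remove $w^0$
and the finitely many exceptional points, and call the rest $\ell$. By
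Lemma~\ref{lmm:thin}, the constructible set $X=\{(w,A):w\in\ell,\ A\in\Lambda(p^w)\}$
has dimension at most two. The fiber $\Gamma$ of $\overline X$ over $w^0$ lies in
$\overline X\setminus X$, so $\dim\Gamma\le1$. If $p^{w^0}(\cdot,y)\ne0$, factor
$p^w(\cdot,y)$ and let $w\to w^0$ in $\ell$. By compactness of $\mathbb P$, the limit is
a constant times a product of members of $\Gamma$. So $\dim\Lambda(p^{w^0})\le1$, and
Lemma~\ref{lmm:thin} applies.
\end{proof}

\begin{lemma}\label{lmm:compare}
If $p\in\R[x,y]$ is $(U,L)$-flat, then on $\R^U\times\R^L$ the condition $p\le0$ is a
Boolean combination of comparisons between semialgebraic functions. Their number and
description complexity are bounded in terms of the number of variables and the degree
of $p$.
\end{lemma}
\begin{proof}
Normalize the members of $\Lambda=\Lambda(p)$ to have leading coefficient one in a
fixed monomial order. Whether $p(\cdot,y)$ is zero is a condition on $y$. For all other
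real $y$, write $p(x,y)=c(y)A_1(x)\cdots A_r(x)$ with $A_s\in\Lambda$. If we order the
factors lexicographically by the real and imaginary parts of their coefficients, then
$c$, $r$, and the $A_s$ are semialgebraic functions of $y$. Non-real factors occur in
conjugate pairs. It is therefore enough to express the sign of each real factor at $x$,
and the vanishing of each non-real factor.

By Lemma~\ref{lmm:thin}, the real members of $\Lambda$ form a semialgebraic set of
dimension at most one. This set has a semialgebraic injection $\tau$ into $\R$. For each
sign $\sigma$, decompose the set $\{(x,\tau(A)):\operatorname{sign}A(x)=\sigma\}$
cylindrically over $\R^U$. This expresses the sign of $A_s(x)$ by conditions on $x$ and
comparisons of $\tau(A_s)$ with functions of $x$.

For vanishing, let $\Gamma$ be an irreducible component of the closure of $\Lambda$. The
hyperplane $\{A:A(x)=0\}$ either contains $\Gamma$ or meets it in at most $\deg\Gamma$
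points, which are semialgebraic functions of $x$. So $A_s(x)=0$ is a Boolean combination
of conditions on $x$, conditions on $y$, and equalities between a function of $x$ and a
function of $y$.

Finally, $\Lambda$ is defined from the coefficients of $p$ by a formula that depends
only on the degree and the number of variables. The number and degrees of its
components, and the complexity of all the sets above, are bounded in these terms.
\end{proof}

\subsection{Evaluation and tight bounds}

\begin{theorem}\label{thm:upper}
Let $p$ be a real polynomial, and let $(U,L)$ be an independent pair that is flat for
$p$. On every database, any constant number of $p$-ligaments has cost
$\tilde O(b(U,L))$.
\end{theorem}
\begin{proof}
Fix the values $w$ of the variables outside $U\cup L$. The corresponding tuples of $J$
form a product $A_w\times B_w$. The monomial of a tuple $(a,b,w)$ factors as
$\Phi(a)\Psi(b)$, where $\Psi$ collects the relations that meet $L$. By
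Lemmas~\ref{lmm:special} and~\ref{lmm:compare}, the ligaments define a Boolean
combination of $O(1)$ comparisons on $A_w\times B_w$. Partition it by
Lemma~\ref{lmm:range}. A product $A'\times B'$ in the partition contributes
$(\sum_{a\in A'}\Phi(a))(\sum_{b\in B'}\Psi(b))$, which takes $O(|A'|+|B'|)$ gates. The
bound follows from $\sum_w(|A_w|+|B_w|)=b(U,L)$.
\end{proof}

\begin{cor}\label{cor:tight}
Let $p$ be an irreducible real polynomial that changes sign and involves all $n$
variables. Fix a database with uniform degrees. Let $m$ be the maximum of $1$ and of
$\min(d_U,d_L)$ over the flat independent pairs. For any constant $\kappa\ge2$, the
largest cost of $\kappa$ $p$-ligaments is
\[
\tilde O\Big(\frac{|J|}{m}\Big)\qquad\text{and}\qquad
\tilde\Omega\Big(\min\Big\{\frac{|J|}m,\ |J|^{2/3}\Big\}\Big).
\]
It is $\tilde\Theta(|J|/m)$ if $m\ge|J|^{1/3}$ or if $p$ is fully flat. For additive
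ligaments, it is $\tilde\Theta(|J|/m)$ already for $\kappa=1$.
\end{cor}
\begin{proof}
The upper bound is trivial for $m=1$, and otherwise follows from
Theorem~\ref{thm:upper} and~\eqref{eq:bags}. By the sign-changing criterion, $p$ has a
real zero $z$ at which all $p_v$, and all $\Delta_{ij,kl}(p)$ not divisible by $p$, are
non-zero. The pairs curved at $z$ are exactly those that are not flat. Since
$d_Ud_L\le|J|$, the gain is at most $\max(m,|J|^{1/3})$, and it equals $m$ if $p$ is
fully flat. Apply Theorems~\ref{thm:lower} and~\ref{thm:additive}.
\end{proof}

\begin{example}\label{ex:tight}
In Example~\ref{ex:path}, take full relations over domains of size $\sqrt N$. Every
independent pair has a side with one variable, so $\load(J)=N^{1.5}$.
Theorem~\ref{thm:additive} gives cost $\Omega(N^{1.5})$. (To use the integers
$\theta_v(a)$ as the data values, decrease them by distinct tiny amounts.) Likewise,
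$n\ge2$ unary relations of size $N$ with one additive ligament have worst-case cost
$\tilde\Theta(N^{\lceil n/2\rceil})$.

Now take six unary relations of size $N$ and $p=x_1x_2+x_3x_4+x_5x_6$. The pair
$(\{1,2\},\{3,4,5,6\})$ is flat. Up to symmetry, the splits into two triples are
$(\{1,2,3\},\{4,5,6\})$ and $(\{1,3,5\},\{2,4,6\})$. Neither is flat, since
$\Delta_{31,45}(p)=x_2x_6$ and $\Delta_{13,26}(p)=x_4x_5$. So $m=N^2=|J|^{1/3}$, and two
$p$-ligaments have worst-case cost $\tilde\Theta(N^4)$, against $\tilde\Theta(N^3)$ for
additive ones.\qed
\end{example}

\section{The additive normal form}\label{sec:normal}

Let $\calA$ be the family of finite Boolean combinations of additive inequalities
$\sum_v\theta_v(x_v)\le0$, with $\theta_v:\R\to\R$, and of polynomial inequalities in at
most three variables. We view its members as subsets of $\R^n$. It contains every
product of intervals and points.

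\subsection{From flatness to additivity}

The functions $\theta_v$ need not be algebraic, and one polynomial may need several
additive inequalities.

\begin{example}
Let $p=\sum_ix_i-\sum_{i<j<k}x_ix_jx_k$ in four variables. This is the imaginary part of
$\prod_v(1+\sqrt{-1}\,x_v)$. So $p$ has the sign of $\sin F$, where
$F=\sum_v\arctan x_v$. That sign is determined by comparing $F$ with $-\pi$, $0$, and
$\pi$.\qed
\end{example}

\begin{theorem}\label{thm:normal}
If a real polynomial $p$ is fully flat, then the sets $\{p<0\}$, $\{p=0\}$, and
$\{p>0\}$ belong to $\calA$.
\end{theorem}

Singular real zeros can lie on non-real branches of $Z(p)$, so the proof has to handle
complex-valued $\theta_v$. Let $\theta$ be holomorphic near a real interval $I$, with
$\theta'\neq0$. Call $I$ {\em straight for $\theta$} if, for all $s,t\in I$, some
function holomorphic near the segment $[\theta(s),\theta(t)]\subseteq\C$ extends both
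the local inverse of $\theta$ at $s$ and the one at $t$. Appendix~\ref{app:straight}
proves the following lemma.

\begin{lemma}\label{lmm:straight}
Let $a$ be a non-zero algebraic function of one complex variable. After removing
finitely many points from $\R$, all branches of $a$ are holomorphic and non-zero on each
remaining interval, and the interval is straight for all their primitives.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
We prove two statements by induction on $n$, for every fully flat complex polynomial
$q$: that $Z(q)\cap\R^n\in\calA$, and that $\{q>0\}\in\calA$ if $q$ is real. The
non-real irreducible factors of a real polynomial occur in conjugate pairs, whose
products are non-negative. We may therefore assume that $q$ is irreducible over $\C$.
Both statements are immediate for $n\le3$. If $q$ omits a variable, they hold by
induction. So let $q$ involve all $n\ge4$ variables, and put $Z=Z(q)$.

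\begin{claim}\label{clm:local}
There are non-zero algebraic functions $a_1,\dots,a_n$ and a finite set
$\Sigma\subseteq\C$ with the following property. At every point of $Z$ with no
coordinate in $\Sigma$, each local irreducible component of $Z$ is a level set of
$\sum_v\theta_v(x_v)$, where each $\theta_v'$ is a branch of $a_v$.
\end{claim}

Choose $z\in Z$ where no $q_v$ vanishes. Near $z$, any $n-1$ of the variables are
coordinates on $Z$. By~\eqref{eq:ratio} and full flatness, the ratio $q_j/q_i$ on $Z$
is locally an algebraic function $\rho_{ij}(x_i,x_j)$. For distinct $i,j\ge2$ we have
$\rho_{1j}(x_1,x_j)=\rho_{1i}(x_1,x_i)\rho_{ij}(x_i,x_j)$, and the three variables are
independent because $n\ge4$. Hence $\partial_1\log\rho_{1i}=\partial_1\log\rho_{1j}$,
and the common value depends only on $x_1$. It follows that
$\rho_{1i}=a_i(x_i)/a_1(x_1)$, where
\[
a_i(t)=\rho_{1i}(z_1,t)\quad(i\ge2),\qquad
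a_1(t)=\rho_{12}(z_1,z_2)/\rho_{12}(t,z_2).
\]
So on $Z$ near $z$ we have
\begin{equation}\label{eq:prop}
q_i\cdot a_j(x_j)=q_j\cdot a_i(x_i)\qquad\text{for all }i,j.
\end{equation}

Let $m_v(t,a)$ be the minimal polynomial of $a_v$. Choose $\Sigma$ so that, for
$t\notin\Sigma$, every $m_v(t,\cdot)$ has full degree and simple non-zero roots. The
points of $Z$ with $\nabla q\ne0$ and no coordinate in $\Sigma$ form a connected dense
subset $Z^*$, because $Z$ is irreducible. By analytic continuation, \eqref{eq:prop}
holds near every point of $Z^*$ for some choice of branches.

Let $Y$ be a local irreducible component at a point with no coordinate in $\Sigma$.
Work in a polydisc on which all branches are holomorphic. For some choice of branches,
\eqref{eq:prop} holds on an open part of $Y$, hence on $Y$. The differential of
$\sum_v\theta_v(x_v)$ then vanishes along $Y\cap Z^*$, so this function is constant on
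$Y$. Its level sets are smooth of dimension $n-1$, so $Y$ is locally one of them. This
proves Claim~\ref{clm:local}.

\medskip
Cut $\R$ at $\Sigma\cap\R$ and at the points given by Lemma~\ref{lmm:straight} for
$a_1,\dots,a_n$. This partitions $\R^n$ into finitely many products of points and open
intervals. By Lemma~\ref{lmm:special}, fixing one variable of $q$ gives zero or a fully
flat polynomial. So induction handles every product that has a point as a factor.

It remains to treat an open box $B=I_1\times\dots\times I_n$. A {\em sheet} is a function
$F=\sum_v\theta_v(x_v)-c$, with $\theta'_v$ a branch of $a_v$ on $I_v$, that has a zero
$w\in B$ at which the complex germ of $\{F=0\}$ is contained in $Z$.

\begin{claim}\label{clm:sheets}
There are finitely many sheets, and $Z\cap B$ is the union of their zero sets in $B$.
\end{claim}

By Claim~\ref{clm:local}, every point of $Z\cap B$ is a zero of a sheet. Conversely, let
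$F$ be a sheet with witness $w$, and let $w'\in B$ be another zero of $F$. Straightness
gives a function $\psi_v$, holomorphic near $[\theta_v(w_v),\theta_v(w'_v)]$, that
inverts $\theta_v$ at both ends. The function $q(\psi_1(u_1),\dots,\psi_n(u_n))$ is
holomorphic on a convex neighborhood of the segment from $\theta(w)$ to $\theta(w')$.
This segment lies in the hyperplane $\sum_vu_v=c$. The function vanishes on the
hyperplane near $\theta(w)$, hence also at $\theta(w')$. So $q(w')=0$.

For finiteness, fix one of the finitely many choices of branches, and fix primitives.
Put $F_0=\sum_v\theta_v(x_v)$. Let $T$ be the set of $w\in B$ at which the germ of the
level set of $F_0$ through $w$ lies in $Z$. Equivalently, $q$ and all its iterated
derivatives along the fields $a_v\partial_1-a_1\partial_v$ vanish at $w$. These
functions belong to the $\C$-algebra generated by the functions $x_v$, $a_v(x_v)$, and
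$1/\partial_am_v(x_v,a_v(x_v))$, since that algebra is closed under differentiation. It
is Noetherian, so finitely many of the equations define $T$. Thus $T$ is semialgebraic
and has finitely many connected components.

Near a point of $T$, use $(F_0,x_2,\dots,x_n)$ as complex coordinates on a polydisc.
The non-zero function $q$ vanishes identically on the slice $F_0=c$ only for a discrete
set of values $c$. Hence $F_0$ is locally constant on $T$, and takes finitely many
values there. This proves Claim~\ref{clm:sheets}.

\medskip
The real and imaginary parts of a sheet are additive functions. Therefore
$Z\cap B\in\calA$, which is the first statement.

For the second, let $q$ be real. Suppose that the zero set in $B$ of a sheet $F$ has
dimension $n-1$. On a smooth piece of this dimension, $(a_1,\dots,a_n)$ is a complex
multiple of a real normal vector, whose entries are all non-zero. Any two variables are
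independent on this piece. So each ratio $a_j(x_j)/a_i(x_i)$ is real on an open subset
of $I_i\times I_j$, hence on all of it. After multiplication by a non-zero constant,
$F$ is real on $B$ and strictly monotone in each variable. Its zero set is then a
connected analytic hypersurface, being diffeomorphic to a hyperplane section of a box.

Choose real functions $F_1,\dots,F_r$ of this kind, one for each distinct hypersurface.
Let $E\subseteq Z\cap B$ consist of the pairwise intersections of these hypersurfaces,
the zero sets of smaller dimension of the other sheets, and the zeros of $q$ at which
$\nabla q=0$. This is a finite union of closed analytic sets of dimension at most $n-2$,
so $B\setminus E$ is connected. On $B\setminus E$, the functions $q$ and $F_1\cdots F_r$
have the same zeros, and both have non-zero gradient at these zeros. Their quotient
extends to a continuous function without zeros, which has a constant sign $\sigma$.
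Consequently
\[
\{q>0\}\cap B=\{x\in B\setminus Z:\ \sigma F_1(x)\cdots F_r(x)>0\}\in\calA.\qedhere
\]
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $p\in\R[x_1,\dots,x_n]$ be square-free, and suppose that each of its irreducible
factors over $\R$ changes sign. The following are equivalent.
\begin{enumerate}
\item[(a)] For every join query on $[n]$, every database, and every independent pair
$(U,L)$, any constant number of $p$-ligaments has cost $\tilde O(b(U,L))$.
\item[(b)] There is $\epsilon>0$ such that, for all distinct $i,j,k,l$, any two
$p$-ligaments have cost $O(N^{5-\epsilon})$ on a product of unary relations in which
$x_i,x_j,x_k,x_l$ have $N,N^3,N^2,N^2$ values and every other variable has one value.
\item[(c)] $p$ divides $\Delta_{ij,kl}(p)$ for all distinct $i,j,k,l$.
\item[(d)] On $\R^n$, the inequality $p\le0$ is equivalent to a Boolean combination of
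additive inequalities and polynomial inequalities in at most three variables.
\end{enumerate}
If they fail, then for some $i,j,k,l$ the worst-case cost in (b) is $\tilde\Theta(N^5)$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). The pair $(\{i,j\},\{k,l\})$ has $b(U,L)=2N^4$.

(b)$\Rightarrow$(c). Suppose that (c) fails for $i,j,k,l$. By~\eqref{eq:unit}, some
irreducible real factor $q$ of $p$ does not divide $\Delta_{ij,kl}(q)$. In particular,
$q$ involves these four variables. The sign-changing criterion gives a real zero $z$ of
$q$ at which $p/q$, $q_i,q_j,q_k,q_l$, and $\Delta_{ij,kl}(q)$ are all non-zero. Fix the
other arguments of $p$ as in $z$, and apply Theorem~\ref{thm:lower} to the resulting
function of four variables.

We have $|J|=N^8$. The pair $(\{i,j\},\{k,l\})$ and its reverse are curved, so they
contribute $N^{8/3}$ to the gain. Every other pair has a side of degree at most $N^3$.
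The load is therefore at least $N^5$, and the cost is $\Omega(N^5/\log^2N)$. So (b)
fails. Theorem~\ref{thm:upper}, applied to the flat pair $(\{j\},\calV\setminus\{j\})$,
gives the matching upper bound.

(c)$\Rightarrow$(d). Since $p$ is square-free, it is fully flat. Apply
Theorem~\ref{thm:normal}.

(d)$\Rightarrow$(a). Fix the variables outside $U\cup L$. An additive inequality becomes
the negation of a comparison. A non-zero polynomial in at most three variables is fully
flat, so Lemmas~\ref{lmm:special} and~\ref{lmm:compare} apply to it. Each ligament is
thus a Boolean combination of $O(1)$ comparisons, and we conclude as in
Theorem~\ref{thm:upper}.
\end{proof}

\begin{rmk}
The hypothesis on $p$ excludes equations written as inequalities, such as $q^2\le0$.
Inequalities in three variables appear in (d) because, however three variables are
divided between two bags, one bag has at most one of them to itself.\qed
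\end{rmk}

\section{Application to relational machine learning}

In~\cite{faqai}, regression with the Huber, scalene, and $\epsilon$-insensitive losses
is reduced to aggregates filtered by thresholds on the residual $y-f(x)$, for a linear
model $f$. The next models to consider are quadratic. The polynomial $y-f(x)$ is
irreducible and changes sign, so Theorem~\ref{thm:main} applies to it.

\begin{theorem}\label{thm:quadratic}
Let $f$ be a real polynomial of degree at most two that involves at least three
features. Then $p=y-f(x)$ satisfies the conditions of Theorem~\ref{thm:main} if and only
if $f$ has no term $x_jx_k$ with $j\ne k$, or $f$ is a polynomial in one linear form.
\end{theorem}
\begin{proof}
Take the label as the first of the four indices. Then
$\Delta_{yj,kl}(p)=f_kf_{jl}-f_lf_{jk}$. This does not involve $y$, so it is divisible
by $p$ only if it is zero. Suppose that condition (c) holds and that the constant
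$f_{12}$ is non-zero. For every $l\notin\{1,2\}$ we obtain
\[
f_l=(f_{1l}/f_{12})\,f_2=(f_{2l}/f_{12})\,f_1 .
\]
Some such $f_l$ is non-zero, so all first partial derivatives are constant multiples of
one polynomial. Hence $\nabla f$ has a constant direction, and $f$ is a polynomial in
one linear form.

Conversely, without mixed terms $p$ is additive. If $f=h(\beta^\top x)$, the expression
$f_kf_{jl}-f_lf_{jk}$ vanishes. So does $\Delta_{ij,kl}(p)$ for four features, because
the Hessian of $f$ is a multiple of $\beta\beta^\top$ and $f_je_i-f_ie_j$ is orthogonal
to $\beta$.
\end{proof}

For example, a factorization machine of degree two has no square terms. If it involves
at least three features and has a non-zero interaction, it fails the conditions. Choose
the label as the shifted coordinate in~\eqref{eq:slab}, and add $\delta/2$ to all labels.
Ties have probability zero, so the two ligaments become $|y-f(x)|\le\delta/2$. This is
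the filter that selects the quadratic part of the Huber loss. For suitable data and
threshold, weighted aggregation under this filter needs $\tilde\Omega(N^5)$ semiring
operations on a join where every linear model needs only $\tilde O(N^4)$.

\section{Conclusion}

Among square-free polynomials whose factors change sign, relaxed tree decompositions
work exactly for Boolean combinations of additive and ternary inequalities. For additive
ligaments on all variables and databases with uniform degrees, they are optimal among
semiring circuits up to polylogarithmic factors.

Three questions remain. First, our lower bound for curved pairs uses two ligaments, and
we do not know whether one suffices. Second, we do not know whether $\load(J)$,
maximized over sub-databases, determines the cost of additive ligaments when the degrees
are not uniform. Third, we have not classified polynomial equations. Our proof relies on
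thin slabs having positive volume, while an equation requires exact coincidences in the
data.

\appendix

\section{Omitted Details about Straight Intervals}\label{app:straight}

\begin{proof}[Proof of Lemma~\ref{lmm:straight}]
Subintervals of straight intervals are straight, there are finitely many branches, and
$[-\infty,\infty]$ is compact. It therefore suffices to show that, for each branch, each
$c\in[-\infty,\infty]$ has a straight open interval on each available side.

Use the parameter $\tau=|t-c|$, or $\tau=1/|t|$ if $c$ is infinite. A primitive $\theta$
of the branch has a convergent Puiseux expansion
\[
d\theta/d\tau=\gamma\,\tau^{\alpha-1}(1+o(1)),\qquad\gamma\ne0,\quad\alpha\in\mathbb Q.
\]
The error term tends to zero uniformly as $|\tau|\to0$ on the universal cover of a
punctured disc. Put $w=\tau^\alpha/\alpha$ if $\alpha\ne0$, and $w=\log\tau$ if
$\alpha=0$. Then $d\theta/dw=\gamma(1+o(1))$.

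A short interval $0<\tau<\eta$ becomes an interval $(0,\eta')$ if $\alpha>0$, and
$(-\infty,-\eta')$ otherwise, for some $\eta'>0$. Let $w_0<w_1$ lie in this interval,
and let $D$ be an open disc slightly larger than the disc with diameter $[w_0,w_1]$. We
can choose $D$ inside $\{\operatorname{Re}w>0,\ |w|<\eta'\}$ in the first case, and
inside $\{\operatorname{Re}w<-\eta'\}$ in the second. On $D$, both $\tau$ and $t$ are
holomorphic functions of $w$, and $|\tau|<\eta$. For small $\eta$, independent of $w_0$
and $w_1$, we therefore have $|\arg(\gamma^{-1}d\theta/dw)|<\pi/10$ on $D$.

Regard $\theta$ as a function of $w$, and put
\[
h(w)=\frac{\theta(w)-\theta(w_0)}{\theta(w_1)-\theta(w_0)}.
\]
Then $h(w_0)=0$, $h(w_1)=1$, and $|\arg h'|<\pi/5$ on $D$. Since $D$ is convex and
$\operatorname{Re}h'>0$, the map $h$ is injective.

Consider the square with diagonal $[w_0,w_1]$. Its upper sides leave $w_0$ and $w_1$ at
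angles $\pi/4$ and $3\pi/4$. As $\pi/5<\pi/4$, we have $\operatorname{Im}h>0$ on these
sides, except at $w_0$ and $w_1$. Likewise $\operatorname{Im}h<0$ on the lower sides.
The image of the boundary of the square thus winds once around every point of $(0,1)$.
By the argument principle, $[0,1]\subseteq h(D)$. Composing $h^{-1}$ with
$w\mapsto t(w)$ gives the required holomorphic function near the segment
$[\theta(w_0),\theta(w_1)]$.
\end{proof}

\end{document}
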